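# Linear Convergence of Independent Natural Policy Gradient in Games with Imperfect Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study entropy-regularized independent natural policy gradient (NPG) in general-sum dynamic games with imperfect information. There are $n$ agents with perfect recall, and each receives a total reward in $[0,1]$. We prove that a regularization factor $\tau\ge 2\sqrt n$ is enough in every such game: the quantal response equilibrium (QRE) is unique, and NPG converges to it globally at a linear rate. Neither the threshold nor the rate depends on the horizon, the numbers of states and actions, or what the agents observe. The conclusion fails for every $\tau<\sqrt n/4$ when $n\ge2$. The proof rests on a horizon-free inequality comparing the conditional expectations of a reward under two probability measures. The same inequality shows that agents can learn the QRE from their own rewards without an exploration assumption. It also gives a polynomial-time approximation scheme for the QRE of an arbitrary finite-horizon partially observable stochastic game in this range of $\tau$.

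## I. INTRODUCTION

Most problems in multi-agent reinforcement learning unfold over time and give each agent only partial information. Robots rely on their own sensors, bidders know their own values, and card players hide their hands. The simplest approach lets every agent run a single-agent method, such as natural policy gradient (NPG), on its own observations. In a general-sum game the resulting dynamics may cycle, or their limit may depend on the starting point.

Entropy regularization is a standard remedy. Sun, Liu, Kumar and Shahrampour [1] showed that it works in every static game: independent NPG converges linearly to a quantal response equilibrium (QRE) [2] once the regularization factor $\tau$ exceeds $2\sum_i|\mathcal A_i|$, twice the total number of actions. They left dynamic games and sampled gradients open. Their theorem raises a basic question. Must the regularization grow with the complexity of the game?

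With imperfect information there is good reason to expect so. The value of an action depends on what the others will do and, through beliefs, on what they have done. Backward induction is therefore unavailable, and small changes of policy accumulate.

For example, let one agent see a fair hidden bit and send $L$ random binary messages to another agent, who guesses the bit. Shift the log-odds of each message by $\delta$ toward the truth. After the message $11\cdots1$, the posterior log-odds have moved by $L\delta$. The map from log-policies to action values thus has Lipschitz constant $\Omega(L)$ in the maximum norm, which is the norm used in [1].

We show that the required regularization nevertheless depends only on the number of agents.

### A. Contributions

The results cover all general-sum extensive-form games with perfect recall and rewards in $[0,1]$, including partially observable stochastic games (POSGs).

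1. For $\tau\ge2\sqrt n$, the QRE is unique and independent NPG converges to it at a rate that does not depend on the game (Section III-B). The threshold is optimal up to a factor of $8$ (Section IV-A).
2. In finite games, the policy evaluation oracle can be replaced by sampled rewards. The number of episodes is linear in the number of information set–action pairs and nearly linear in the inverse accuracy (Section III-C).
3. The QRE of a finite-horizon POSG can be approximated to any fixed accuracy in polynomial time per decision, although there are exponentially many information sets (Section III-D).
4. Uniqueness and linear convergence also hold, with a larger constant, when agents account for the regularization of their future decisions (Section III-E).

Section IV treats static, network and Markov games, including the Markov update proposed in [1].

### B. Related Works

*Policy Gradient.* NPG is due to Kakade [4], and its entropy-regularized version converges linearly for a single agent [5]. Our update is, up to a change of step size, the behavioral form of magnetic mirror descent [6]. That work proves convergence of a sequence-form version in two-player zero-sum games and studies the behavioral form experimentally. Liu, Farina and Ozdaglar [7] prove best-iterate convergence of a method based on action values, also in two-player zero-sum games.

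*Independent Learning in Games.* Convergence under large regularization is known for static games [1], [8], and Wang [9] gives a sharp spectral criterion for affine logit systems. For fully observed two-player Markov games, Zhang and Mazumdar [10] prove contraction toward a risk-averse QRE under a condition involving the discount factor and the action counts. Geng et al. [11] give a local stability criterion for our dynamics, in continuous time, in Markov games. We know of no earlier threshold for general-sum games with imperfect information that is independent of the size of the game.

*Partial Observability.* Unregularized planning is PSPACE-hard even for one agent [12]. Positive results use assumptions such as observability [13], information sharing [14], or a potential function with decoupled dynamics [15]. We assume large regularization instead. The recursion in our planner follows sparse sampling [16], [17].

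*Techniques.* We prove the main inequality by Burkholder's method of special functions [18]. Horizon-free variance bounds are familiar in reinforcement learning [19], and related martingale bounds give uniqueness for quadratic backward stochastic differential equations with small data [20].

## II. PROBLEM FORMULATION

We write $[n]=\{1,\dots,n\}$, $\mathrm{KL}$ for relative entropy, and $\mathrm{kl}(v,v')$ for the relative entropy between Bernoulli laws with means $v$ and $v'$. Since $e^u\le1+u+\frac34u^2$ for $u\le1$, every bounded random variable $f$ with $f-\mathbb Ef\le1$ satisfies

$$0\le\log\mathbb Ee^{f}-\mathbb Ef\le\tfrac34\operatorname{Var}f. \tag{1}$$

### A. Multi-Agent Games

A game is played on a rooted tree, finite or infinite, in which each node has finitely many children. Every internal node belongs to one of $n$ agents or to chance, which moves with fixed positive probabilities. At a leaf $z$, agent $i$ receives $r_i(z)\in[0,1]$.

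The nodes of agent $i$ are partitioned into information sets $x\in\mathcal X_i$, with action sets $\mathcal A(x)$. The *record* of agent $i$ along a path is the list $(x_1,a_1,\dots,x_m,a_m)$ of its own information sets and actions. We assume *perfect recall*: all nodes of an information set are preceded by the same record of its owner.

A policy $\pi$ assigns a distribution $\pi(\cdot|x)$ to each information set, and $\pi_i$ is its restriction to $\mathcal X_i$. If the tree is infinite, we assume that the expected length of play is bounded uniformly over policies. Each policy then induces a law $P_\pi$ on the leaves.

We use $x$ and $(x,a)$ also for the events that play passes through them. For a positive distribution $\mu$ on the leaves, define the action values

$$Q^\mu(x,a):=\mathbb E_\mu[r_i\mid x,a],\qquad x\in\mathcal X_i .$$

For a positive policy, put $Q^\pi:=Q^{P_\pi}$. In a static game this is the marginalized reward of [1].

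### B. Entropy Regularization in Games

Fix $\tau>0$ and a positive reference policy $\rho$. At information set $x$, the owner evaluates a distribution $p$ by

$$\langle p,Q^\pi(x,\cdot)\rangle-\tau\,\mathrm{KL}\big(p\,\|\,\rho(\cdot|x)\big).$$

For uniform $\rho$ this is entropy regularization. Requiring $\pi(\cdot|x)$ to be the maximizer at every $x$ gives the logit agent QRE of McKelvey and Palfrey [3].

**Definition II.1 (Quantal Response Equilibrium).** A positive policy $\pi^*$ is a QRE if, at every information set,

$$\pi^*(a|x)\propto\rho(a|x)\exp\big(Q^{\pi^*}(x,a)/\tau\big). \tag{2}$$

A QRE always exists. For an array $q$ with entries $q(x,a)\in[0,1]$, let $\pi_q\propto\rho e^{q/\tau}$. The value $Q^{\pi_q}(x,a)$ is a ratio of two expectations, with a positive denominator. Truncating play at increasing depths shows that both are uniform limits of functions continuous in the product topology. Hence $q\mapsto Q^{\pi_q}$ has a fixed point by the Schauder–Tychonoff theorem.

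We call $\pi$ *admissible* if $\log(\pi/\rho)$ is bounded. Every QRE is admissible. In a finite game, so is every positive policy.

## III. MAIN RESULTS

We first derive the update and prove convergence with exact action values. We then treat sampled rewards, planning, and the regularization of future decisions.

### A. Algorithm Update

Parameterize $\pi(a|x)\propto\rho(a|x)e^{\theta(x,a)}$, and let $\Sigma_x=\operatorname{diag}(\pi(\cdot|x))-\pi(\cdot|x)\pi(\cdot|x)^\top$. The Fisher information of $P_\pi$ is block diagonal with blocks $P_\pi(x)\Sigma_x$. The gradient of the objective at $x$, weighted by the probability of reaching $x$, is

$$P_\pi(x)\,\Sigma_x\big(Q^\pi(x,\cdot)-\tau\theta(x,\cdot)\big).$$

The natural gradient is therefore $Q^\pi-\tau\theta$, up to a constant at each $x$. With step size $0<\eta\le1/\tau$, all agents simultaneously update

$$\pi^{k+1}(a|x)\propto\pi^k(a|x)^{1-\eta\tau}\,\rho(a|x)^{\eta\tau}\exp\big(\eta\,Q^{\pi^k}(x,a)\big). \tag{3}$$

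Each agent uses only its own action values. The update preserves admissibility, and its fixed points are the QREs. For static games and uniform $\rho$, it is the update of [1].

### B. Convergence Analysis

Fix a QRE $\pi^*$, and write $P^*=P_{\pi^*}$ and $Q^*=Q^{\pi^*}$. We measure the error of an admissible policy by

$$\mathcal D(\pi):=\mathrm{KL}(P^*\|P_\pi).$$

This quantity is finite, and the chain rule gives

$$\mathcal D(\pi)=\sum_{i\in[n]}\mathcal D_i(\pi),\qquad \mathcal D_i(\pi):=\sum_{x\in\mathcal X_i}P^*(x)\,\mathrm{KL}\big(\pi^*(\cdot|x)\,\|\,\pi(\cdot|x)\big). \tag{4}$$

Since every $P^*(x)$ is positive, $\mathcal D$ controls the policy at every information set. By Pinsker's inequality it also controls the law of play and all expected rewards. For an array $f(x,a)$, define the seminorms

$$\|f\|_i^2:=\sum_{x\in\mathcal X_i}P^*(x)\operatorname{Var}_{a\sim\pi^*(\cdot|x)}f(x,a).$$

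The first lemma bounds policy errors by errors in the action values.

**Lemma III.1.** *Let $\tau\ge2$ and $0<\eta\le1/\tau$. Let $\pi^+$ be obtained from an admissible $\pi$ by (3), using any array $q$ with entries in $[0,1]$ as action values. Then*

$$\mathcal D(\pi^+)\le(1-\eta\tau)\,\mathcal D(\pi)+\frac{3\eta}{4\tau}\sum_{i\in[n]}\|q-Q^*\|_i^2 .$$

*Proof.* Fix $x$ and omit it from the notation. Put $\alpha=\eta\tau$ and $f=(q-Q^*)/\tau$, and let $\sigma\propto\rho e^{q/\tau}$. By (2), $\sigma\propto\pi^*e^f$.

We have $\pi^+\propto\pi^{1-\alpha}\sigma^\alpha$. The normalizing constant is at most $1$ by Hölder's inequality, so

$$\mathrm{KL}(\pi^*\|\pi^+)\le(1-\alpha)\,\mathrm{KL}(\pi^*\|\pi)+\alpha\,\mathrm{KL}(\pi^*\|\sigma).$$

Since $|f|\le1/2$, inequality (1) gives

$$\mathrm{KL}(\pi^*\|\sigma)=\log\mathbb E_{\pi^*}e^f-\mathbb E_{\pi^*}f\le\frac{3}{4\tau^2}\operatorname{Var}_{\pi^*}(q-Q^*).$$

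Multiply by $P^*(x)$ and sum over $x$. ∎

The main step is a bound in the other direction, with no loss in the horizon.

**Lemma III.2.** *Let $P$ and $P'$ be distributions on a countable set $\Omega$, with $P'$ positive. Let $(\mathcal F_t)_{t\ge0}$ be a filtration and let $Y:\Omega\to[0,1]$. Put $V_t=\mathbb E_P[Y|\mathcal F_t]$ and $V_t'=\mathbb E_{P'}[Y|\mathcal F_t]$. Then*

$$\sum_{t\ge0}\mathbb E_P\operatorname{Var}_P\big(V'_{t+1}-V_{t+1}\,\big|\,\mathcal F_t\big)\le4\,\mathrm{KL}(P\|P').$$

The proof is in Appendix A. Pinsker's inequality bounds each term separately by $\frac12\mathrm{KL}(P\|P')$, which would lose a factor of the horizon. Orthogonality of increments does not remove this factor, because $V'$ need not be a martingale under $P$.

**Lemma III.3.** *For every positive distribution $\mu$ on the leaves and every agent $i$,*

$$\|Q^\mu-Q^*\|_i^2\le4\,\mathrm{KL}(P^*\|\mu).$$

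*Moreover, $\|Q^*\|_i^2\le1/4$.*

*Proof.* Extend the record of agent $i$ at a leaf $z$ to the infinite sequence

$$(x_1,a_1,\dots,x_m,a_m,z,z,\dots).$$

Let $\mathcal F^i_t$ be generated by its first $t$ entries. By perfect recall, each $x\in\mathcal X_i$ occurs at a fixed odd position $t$ and determines the earlier entries. The event $x$ is therefore an atom of $\mathcal F^i_t$. In $\mathcal F^i_{t+1}$ it splits into the events $(x,a)$, which have conditional probabilities $\pi^*(a|x)$ under $P^*$.

Apply Lemma III.2 with $P=P^*$, $P'=\mu$ and $Y=r_i$. On $(x,a)$ we have $V_{t+1}=Q^*(x,a)$ and $V'_{t+1}=Q^\mu(x,a)$. The atoms $x\in\mathcal X_i$ thus contribute exactly $\|Q^\mu-Q^*\|_i^2$, and all other contributions are nonnegative.

For the second claim, the increments of the martingale $V$ are orthogonal, so $\|Q^*\|_i^2\le\operatorname{Var}_{P^*}r_i\le1/4$. ∎

**Theorem III.4.** *In every $n$-agent game with perfect recall and rewards in $[0,1]$, the QRE is unique if $\tau\ge2\sqrt n$. For such $\tau$, every admissible $\pi^0$ and every $0<\eta\le1/\tau$, the iterates (3) satisfy*

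$$\mathcal D(\pi^k)\le\Big(1-\eta\tau+\frac{3n\eta}{\tau}\Big)^k\mathcal D(\pi^0)\le\Big(1-\frac{\eta\tau}{4}\Big)^k\mathcal D(\pi^0).$$

*If $\pi^0=\rho$, then $\mathcal D(\pi^0)\le 3n/(16\tau^2)$.*

*Proof.* Lemma III.3 with $\mu=P_{\pi^k}$ gives $\|Q^{\pi^k}-Q^*\|_i^2\le4\mathcal D(\pi^k)$. By Lemma III.1,

$$\mathcal D(\pi^{k+1})\le(1-\eta\tau)\,\mathcal D(\pi^k)+\frac{3n\eta}{\tau}\,\mathcal D(\pi^k).$$

The rates follow because $3n/\tau\le3\tau/4$.

Any QRE $\pi'$ is an admissible fixed point of (3). The contraction forces $\mathcal D(\pi')=0$, so $\pi'=\pi^*$ by (4).

Finally, take $q=0$ and $\eta=1/\tau$ in Lemma III.1. Then $\pi^+=\rho$, and $\|Q^*\|_i^2\le1/4$ gives the last claim. ∎

Thus $O(\log(1/\epsilon))$ iterations from $\rho$ with $\eta=1/\tau$ reach error $\epsilon$, with the same constant in every game. This is consistent with the example in the introduction. Beliefs can be very sensitive at some information sets, but Lemma III.2 limits the total weight of those sets under equilibrium play.

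### C. Learning from Sampled Rewards

Let the game be finite. Each agent knows its own information sets and their order, and after each episode it sees only its own record and reward.

At iteration $k$, the agents play $N$ independent episodes under $\pi^k$. After each episode, agent $i$ draws a private bit that equals $1$ with probability $r_i$. For each of its pairs $(x,a)$, define:

- $C(x,a)$, the number of these episodes that pass through $(x,a)$;
- $W(x,a)$, the number of those in which the bit is $1$;
- $b(x,a)$, the number of its pairs $(x',a')$ that equal or follow $(x,a)$.

The agent then runs (3) with the estimate

$$\widehat Q^k(x,a)=\frac{W(x,a)+b(x,a)}{C(x,a)+2b(x,a)}. \tag{5}$$

Put $M_i=2+2\sum_{x\in\mathcal X_i}|\mathcal A(x)|$ and $M=\sum_iM_i$.

**Theorem III.5.** *If $\tau\ge2\sqrt n$ and $0<\eta\le1/\tau$, then for every positive $\pi^0$,*

$$\mathbb E\,\mathcal D(\pi^k)\le\Big(1-\frac{\eta\tau}4\Big)^k\mathcal D(\pi^0)+\frac{12M}{\tau^2N}.$$

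*With $\pi^0=\rho$ and $\eta=1/\tau$, expected error $\epsilon\le1/2$ is reached after $O\big((1+M/(\tau^2\epsilon))\log(1/\epsilon)\big)$ episodes.*

*Proof.* Summarize an episode for agent $i$ by its bit and its last pair $(x,a)$, using an empty symbol if it never moved. The summary determines the record and lies in a set $\Omega_i$ of size $M_i$. Let $\mu^*$ and $\mu^k$ be its laws under $\pi^*$ and $\pi^k$. Data processing gives $\mathrm{KL}(\mu^*\|\mu^k)\le\mathcal D(\pi^k)$.

Let $N_\omega$ count the occurrences of $\omega\in\Omega_i$ in the batch, and form Laplace's estimator

$$\widehat\mu(\omega)=\frac{N_\omega+1}{N+M_i}.$$

The conditional mean of the bit given $(x,a)$ is (5) under $\widehat\mu$ and is $Q^*(x,a)$ under $\mu^*$. The proof of Lemma III.3, with summaries in place of leaves and the bit as $Y$, gives

$$\|\widehat Q^k-Q^*\|_i^2\le4\,\mathrm{KL}(\mu^*\|\widehat\mu).$$

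Condition on $\pi^k$. For $\omega$ in the support of $\mu^*$, the count $N_\omega$ is binomial with success probability $p=\mu^k(\omega)>0$. Hence

$$\mathbb E\frac{\mu^k(\omega)}{\widehat\mu(\omega)}=\frac{N+M_i}{N+1}\big(1-(1-p)^{N+1}\big)\le1+\frac{M_i}N .$$

This holds for each $\omega$, so we may apply Jensen's inequality and average under $\mu^*$:

$$\mathbb E\,\mathrm{KL}(\mu^*\|\widehat\mu)=\mathrm{KL}(\mu^*\|\mu^k)+\sum_\omega\mu^*(\omega)\,\mathbb E\log\frac{\mu^k(\omega)}{\widehat\mu(\omega)}\le\mathcal D(\pi^k)+\frac{M_i}N .$$

Lemma III.1 now yields

$$\mathbb E\,\mathcal D(\pi^{k+1})\le\Big(1-\frac{\eta\tau}4\Big)\mathbb E\,\mathcal D(\pi^k)+\frac{3\eta M}{\tau N}.$$

Summing the geometric series proves the bound. For the last claim, take $N=\lceil24M/(\tau^2\epsilon)\rceil$. ∎

The method uses no importance weights, and the bound does not depend on how rarely an information set is visited.

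### D. Planning in Partially Observable Games

In a POSG, $M$ is exponential in the horizon. We now remove the dependence on $M$ when a model is available.

Consider a finite game with at most $A$ actions per information set and at most $L$ moves by agents in any play. Assume that $\rho$ can be evaluated. Assume also a *sampler* that, given $(x,a)$ and a random seed, returns a play from $P_\rho(\cdot\mid x,a)$ with its rewards.

For a POSG given by its transition, observation and reward tables, with horizon $H$ and uniform $\rho$, we have $L=nH$. The sampler then runs in time polynomial in $H$ and the table size. Indeed, uniform play makes an agent's observations a hidden Markov model given its actions. Forward filtering and backward sampling generate the past, and simulation generates the future. We count real arithmetic operations, including exponentials, at unit cost.

We need one moment bound, proved in Appendix B.

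**Lemma III.6.** *If the game is finite and $\tau\ge2\sqrt n$, then $w^*:=P^*/P_\rho$ satisfies $\mathbb E_{P_\rho}[(w^*)^2]\le2$.*

**Theorem III.7.** *Let $\tau\ge2\sqrt n$ and $0<\epsilon\le1/2$. There is a randomized algorithm that, given any information set $x$, outputs a distribution $\widehat\pi(\cdot|x)$ using*

$$(AL/\epsilon)^{O(\log(1/\epsilon))}$$

*sampler calls and arithmetic operations, such that $\mathbb E\,\mathcal D(\widehat\pi)\le\epsilon$. The implied constant is absolute. For fixed $\epsilon$ and uniform $\rho$, the running time in a POSG is polynomial in the horizon and the table size.*

*Proof.* Fix $K\ge1$ and an integer $N$, and draw independent seeds $\xi_{k,j}$ for $j\in[N]$ at each level $k$. Start from $\pi^0=\rho$. Given $\pi^k$, let $w^k$ be the ratio $P_{\pi^k}/P_\rho$ clipped to $[1/K,K]$.

For each $(x,a)$ with $x\in\mathcal X_i$, let $z_j$ be the output of the sampler with seed $\xi_{k,j}$. Define

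$$q^k(x,a)=\frac{\sum_{j}w^k(z_j)\,r_i(z_j)}{\sum_{j}w^k(z_j)},\qquad \pi^{k+1}(a|x)\propto\rho(a|x)e^{q^k(x,a)/\tau}.$$

Let $\mu^k$ be the distribution proportional to $w^kP_\rho$. It need not come from a policy, but Lemma III.3 still applies to it.

*Clipping error.* Put $h(u,w)=u\log(u/w)-u+w\ge0$. Clipping $w$ increases $h(u,w)$ by at most $(1+u^2)/K$:

- If $w<1/K$, this follows from $\partial_wh\le1$.
- If $w>K\ge u$, clipping decreases $h$.
- If $w>K$ and $u>K$, then $h(u,K)\le u\log(u/K)\le u^2/K$.

Using $\log s\le s-1$ on the normalizing constant of $\mu^k$, and then Lemma III.6,

$$\mathrm{KL}(P^*\|\mu^k)\le\mathbb E_{P_\rho}h(w^*,w^k)\le\mathbb E_{P_\rho}h\big(w^*,P_{\pi^k}/P_\rho\big)+\frac3K=\mathcal D(\pi^k)+\frac3K .$$

*Sampling error.* Condition on the seeds of earlier levels. We have

$$q^k(x,a)-Q^{\mu^k}(x,a)=\frac{\sum_jw^k(z_j)\big(r_i(z_j)-Q^{\mu^k}(x,a)\big)}{\sum_jw^k(z_j)}.$$

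The terms in the numerator are independent, centered and bounded by $K$. The denominator is at least $N/K$. The mean square error is therefore at most $K^4/N$. Since $\sum_xP^*(x)\le L$,

$$\sum_i\mathbb E\|q^k-Q^{\mu^k}\|_i^2\le LK^4/N .$$

*Recursion.* Use $\|f+g\|_i^2\le\frac76\|f\|_i^2+7\|g\|_i^2$, Lemma III.3, and Lemma III.1 with $\eta=1/\tau$. As $\tau^2\ge4n$, they give

$$\mathbb E\,\mathcal D(\pi^{k+1})\le\frac78\Big(\mathbb E\,\mathcal D(\pi^k)+\frac3K\Big)+\frac{21LK^4}{16N}.$$

Since $\mathcal D(\rho)\le1$,

$$\mathbb E\,\mathcal D(\pi^k)\le\Big(\frac78\Big)^k+\frac{21}K+\frac{11LK^4}N .$$

This is at most $\epsilon$ for $K=63/\epsilon$, $N=\lceil33LK^4/\epsilon\rceil$ and $k=\lceil8\log(3/\epsilon)\rceil$. Set $\widehat\pi=\pi^k$.

*Cost.* The policies are evaluated only where needed. The ratio $P_\pi(z)/P_\rho(z)$ is a product of at most $L$ factors $\pi(a|x)/\rho(a|x)$. One evaluation at a given level thus needs at most $AN$ sampler calls and $ANL$ evaluations at the previous level. The total cost is $(O(ANL))^k$. ∎

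By (4), $\mathbb E\,\mathcal D(\widehat\pi)$ depends only on the marginal law of each $\widehat\pi(\cdot|x)$. Each agent can therefore run the algorithm privately whenever it has to move, with no shared randomness.

### E. Regularizing Future Decisions

In Definition II.1, each decision carries only its own penalty. Maximum-entropy reinforcement learning uses the total regularized reward

$$\hat r_i(\pi)=\mathbb E_{P_\pi}r_i-\tau\sum_{x\in\mathcal X_i}P_\pi(x)\,\mathrm{KL}\big(\pi(\cdot|x)\,\|\,\rho(\cdot|x)\big).$$

Let the game be finite. By perfect recall, fixing the other agents leaves agent $i$ with a Markov decision process on its information sets. For positive $\pi$, its soft Bellman equations are

$$\widetilde V^\pi(x)=\tau\log\sum_a\rho(a|x)e^{\widetilde Q^\pi(x,a)/\tau},\qquad \widetilde Q^\pi(x,a)=\mathbb E_{P_\pi}\big[\widetilde V^\pi(x')\,\big|\,x,a\big].$$

Here $x'$ is the agent's next information set, or the leaf $z$ if there is none, and $\widetilde V^\pi(z)=r_i(z)$. These values lie in $[0,1]$ and do not depend on $\pi_i$. Backward induction shows that the unique best response is proportional to $\rho e^{\widetilde Q^\pi/\tau}$.

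Against arbitrary opponents, the same induction shows that a best response is positive at every information set it reaches. By induction on depth, a Nash equilibrium for the rewards $\hat r_i$ therefore reaches every node. These equilibria are thus exactly the solutions of

$$\pi\propto\rho\exp(\widetilde Q^\pi/\tau).$$

One exists by Brouwer's theorem. In this subsection $\pi^*$ denotes such a solution, and $P^*$, $\mathcal D$ and $\|\cdot\|_i$ refer to it. The next lemma is proved in Appendix C.

**Lemma III.8.** *If $\tau\ge12$, then $\|\widetilde Q^\pi-\widetilde Q^{\pi^*}\|_i^2\le36\,\mathcal D(\pi)$ for every positive $\pi$ and every $i$.*

**Theorem III.9.** *If $\tau\ge\max\{12,6\sqrt n\}$, the game with rewards $\hat r_i$ has a unique Nash equilibrium. For every positive $\pi^0$ and $0<\eta\le1/\tau$, update (3) with $\widetilde Q^{\pi^k}$ in place of $Q^{\pi^k}$ satisfies*

$$\mathcal D(\pi^k)\le(1-\eta\tau/4)^k\,\mathcal D(\pi^0).$$

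*Proof.* Lemma III.1 uses only that $\pi^*\propto\rho e^{Q^*/\tau}$ with $Q^*$ in $[0,1]$, so it applies with $\widetilde Q^{\pi^*}$ in place of $Q^*$. With Lemma III.8, the contraction factor is at most $1-\eta\tau+27n\eta/\tau\le1-\eta\tau/4$. Every Nash equilibrium is a positive fixed point of the update, so it equals $\pi^*$. ∎

## IV. EXAMPLES

We return to the three settings examined numerically in [1].

### A. Static Games

Here Theorem III.4 replaces the condition $\tau>2\sum_i|\mathcal A_i|$ by $\tau\ge2\sqrt n$. A standard mean-field bifurcation shows that the order $\sqrt n$ is necessary. The two equilibrium notions of this paper coincide in static games, so the example applies to both.

**Proposition IV.1.** *For $n\ge2$, $0<\tau<\sqrt n/4$ and uniform $\rho$, some static game with two actions per agent has at least three QREs.*

*Proof.* Let $a_i\in\{-1,1\}$ and $S=\sum_{j\ne i}a_j$, and set $r_i=\frac12(1+a_i\operatorname{sign}S)$ with $\operatorname{sign}0=0$. If the other agents have mean action $m$, the two action values of agent $i$ differ by

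$$\psi(m)=\mathbb E_{\rm unif}\Big[\operatorname{sign}(S)\prod_{j\ne i}(1+ma_j)\Big].$$

Symmetric QREs are the solutions of $m=\tanh(\psi(m)/(2\tau))$.

The sharp Khintchine inequality [21] states that a sum of $l$ independent uniform signs has mean absolute value at least $\sqrt{l/2}$. Hence

$$\psi'(0)=\mathbb E_{\rm unif}|S|\ge\sqrt{(n-1)/2}\ge\sqrt n/2>2\tau .$$

The map $m\mapsto\tanh(\psi(m)/(2\tau))$ is odd, has slope greater than $1$ at zero, and is less than $1$ at $m=1$. It therefore has fixed points $0$ and $\pm m_0$ for some $m_0\in(0,1)$. ∎

Thus long horizons and private information raise the worst-case threshold by at most a factor of $8$ over one-shot binary games.

### B. Network Games

**Corollary IV.2.** *Suppose the action values of agent $i$ depend only on the policies of the agents in a set $\mathcal N_i$. Suppose each agent belongs to at most $d\ge1$ of these sets. Then the uniqueness and convergence statements of Theorem III.4 hold with $d$ in place of $n$.*

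*Proof.* Let $\pi'$ agree with $\pi$ on $\mathcal N_i$ and with $\pi^*$ elsewhere. Lemma III.3 and (4) give

$$\|Q^\pi-Q^*\|_i^2=\|Q^{\pi'}-Q^*\|_i^2\le4\sum_{j\in\mathcal N_i}\mathcal D_j(\pi).$$

The sum over $i$ is at most $4d\,\mathcal D(\pi)$. The rest of the proof is unchanged. ∎

### C. Markov Games

Consider a Markov game, fully or partially observed, with finite state, action and observation sets, stage rewards in $[0,1]$ and discount factor $\gamma\in(0,1)$. After each stage, let chance stop play with probability $1-\gamma$ and pay the rewards of that stage. This gives a game as in Section II, in which $Q^\pi(x,a)$ is $1-\gamma$ times the expected discounted future reward. Theorem III.4 applies to it.

If states are observed and $\rho$ and $\pi^0$ are stationary, all iterates are stationary. The update proposed in [1] is

$$\pi_i^{k+1}(a|s)\propto\pi_i^k(a|s)^{1-\eta\tau}\exp\Big(\frac{\eta}{1-\gamma}\bar A_i^k(s,a)\Big),$$

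where $\bar A_i^k$ is the marginalized advantage of the unregularized discounted reward. This is (3) with uniform $\rho$, step size $\eta/(1-\gamma)^2$ and regularization factor $(1-\gamma)^2\tau$.

It therefore converges linearly at every reachable state, from every positive initial policy, when $\tau\ge2\sqrt n/(1-\gamma)^2$ and $0<\eta\le1/\tau$. Its limit is the only QRE, even among history-dependent policies.

## V. CONCLUSIONS AND FUTURE WORKS

For rewards in $[0,1]$ and $n\ge2$, the regularization needed for a unique, globally attracting QRE in all games of perfect recall lies between $\sqrt n/4$ and $2\sqrt n$. Above the upper value, independent agents can learn the equilibrium from their own rewards, or approximate it without enumerating histories.

As in [1], the QRE in this range need not approximate a Nash equilibrium of the unregularized game. Its law of play is within relative entropy $3n/(16\tau^2)$ of reference play. Proposition IV.1 shows that a uniqueness theorem for all games cannot lower the threshold by more than a constant factor.

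Three questions remain open: the exact constant in the threshold, whether the planning cost can be made polynomial in $1/\epsilon$, and what happens for agents with bounded memory.

## REFERENCES

[1] Y. Sun, T. Liu, P. R. Kumar and S. Shahrampour. Linear convergence of independent natural policy gradient in games with entropy regularization. arXiv:2405.02769, 2024.

[2] R. McKelvey and T. Palfrey. Quantal response equilibria for normal form games. *Games and Economic Behavior* 10, 1995.

[3] R. McKelvey and T. Palfrey. Quantal response equilibria for extensive form games. *Experimental Economics* 1, 1998.

[4] S. Kakade. A natural policy gradient. *NIPS*, 2001.

[5] S. Cen, C. Cheng, Y. Chen, Y. Wei and Y. Chi. Fast global convergence of natural policy gradient methods with entropy regularization. *Operations Research* 70, 2022.

[6] S. Sokota et al. A unified approach to reinforcement learning, quantal response equilibria, and two-player zero-sum games. *ICLR*, 2023.

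[7] M. Liu, G. Farina and A. Ozdaglar. A policy-gradient approach to solving imperfect-information games with best-iterate convergence. arXiv:2408.00751, 2024.

[8] A. Hussain, F. Belardinelli and G. Piliouras. Asymptotic convergence and performance of multi-agent Q-learning dynamics. arXiv:2301.09619, 2023.

[9] T. Wang. Sharp spectral thresholds for logit fixed points. arXiv:2605.15651, 2026.

[10] Y. Zhang and E. Mazumdar. Convergent Q-learning for infinite-horizon general-sum Markov games through behavioral economics. arXiv:2508.08669, 2025.

[11] Y. Geng et al. Exploration stabilizes learning dynamics and promotes cooperation in stochastic games. arXiv:2601.07142, 2026.

[12] C. Papadimitriou and J. Tsitsiklis. The complexity of Markov decision processes. *Mathematics of Operations Research* 12, 1987.

[13] N. Golowich, A. Moitra and D. Rohatgi. Planning in observable POMDPs in quasipolynomial time. arXiv:2201.04735, 2022.

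[14] X. Liu and K. Zhang. Partially observable multi-agent RL with (quasi-)efficiency: the blessing of information sharing. *ICML*, 2023.

[15] P. Jordan and M. Kamgarpour. Independent learning of Nash equilibria in partially observable Markov potential games with decoupled dynamics. arXiv:2605.06377, 2026.

[16] M. Kearns, Y. Mansour and A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning* 49, 2002.

[17] J.-B. Grill, O. Darwiche Domingues, P. Ménard, R. Munos and M. Valko. Planning in entropy-regularized Markov decision processes and games. *NeurIPS*, 2019.

[18] D. Burkholder. Boundary value problems and sharp inequalities for martingale transforms. *Annals of Probability* 12, 1984.

[19] M. Azar, R. Munos and H. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning* 91, 2013.

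[20] R. Tevzadze. Solvability of backward stochastic differential equations with quadratic growth. *Stochastic Processes and their Applications* 118, 2008.

[21] S. Szarek. On the best constants in the Khinchin inequality. *Studia Mathematica* 58, 1976.

## APPENDIX

### A. Proof of Lemma III.2

Assume $\mathrm{KL}(P\|P')<\infty$. Replacing $Y$ by $\epsilon+(1-2\epsilon)Y$ multiplies the left side by $(1-2\epsilon)^2$. We may therefore assume that $Y$ takes values in $[\epsilon,1-\epsilon]$ for some $\epsilon>0$. Define

$$B(v,v')=(v-v')^2+\mathrm{kl}(v,v').$$

*A one-step inequality.* Let $p,p'$ be distributions on a countable set, and let $V,V'$ be functions with values in $[\epsilon,1-\epsilon]$. Put $v=\mathbb E_pV$ and $v'=\mathbb E_{p'}V'$. We claim that

$$\operatorname{Var}_p(V'-V)\le\mathbb E_pB(V,V')-B(v,v')+4\,\mathrm{KL}(p\|p'). \tag{6}$$

Introduce the random variables

$$y=(v-v')(V'-v'),\qquad s=\frac{y}{v'(1-v')}.$$

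Both have mean zero under $p'$. They have the same sign, and $|s|\ge4|y|$. Also,

$$1+s=\frac v{v'}V'+\frac{1-v}{1-v'}(1-V')>0,$$

so $-1/4<y<1$.

We make three estimates. First,

$$\mathbb E_p(V'-V)^2-\operatorname{Var}_p(V'-V)=(\mathbb E_pV'-v)^2\ge(v-v')^2-2\,\mathbb E_py. \tag{7}$$

Second, put $U=vV'/(v'(1+s))\in(0,1)$. Then

$$0\le\mathrm{kl}(V,U)=\mathrm{kl}(V,V')-V\log\frac v{v'}-(1-V)\log\frac{1-v}{1-v'}+\log(1+s).$$

Taking expectations under $p$ gives

$$\mathbb E_p\,\mathrm{kl}(V,V')\ge\mathrm{kl}(v,v')-\mathbb E_p\log(1+s). \tag{8}$$

Third, $g=1+(s+2y)/4$ is positive and has mean $1$ under $p'$. From $\mathrm{KL}(p\|gp')\ge0$ we get

$$\mathrm{KL}(p\|p')\ge\mathbb E_p\log\Big(1+\frac{s+2y}4\Big). \tag{9}$$

By (7)–(9), the right side of (6) minus its left side is at least $\mathbb E_pF(s,y)$, where

$$F(s,y)=4\log\Big(1+\frac{s+2y}4\Big)-\log(1+s)-2y .$$

It remains to show that $F(s,y)\ge0$. We have

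$$\partial_sF=\frac{3s-2y}{(4+s+2y)(1+s)}.$$

This is nonnegative when $s\ge4y\ge0$ and nonpositive when $s\le4y\le0$. In both cases

$$F(s,y)\ge F(4y,y)=4\log(1+\tfrac32y)-\log(1+4y)-2y=:f(y).$$

Direct differentiation gives

$$f'(y)=\frac{y(7-12y)}{(1+\frac32y)(1+4y)}.$$

So $f$ decreases on $(-\frac14,0]$, increases on $[0,\frac7{12}]$ and decreases on $[\frac7{12},1]$. Since $f(0)=0$ and $f(1)=\log(125/16)-2>0$, it is nonnegative. This proves (6).

*Summation.* On each atom of $\mathcal F_t$ with positive $P$-probability, let $p_t$ and $p'_t$ be the conditional laws of the next atom under $P$ and $P'$. Apply (6) to $V_{t+1}$ and $V'_{t+1}$, setting $V_{t+1}=1/2$ on $P$-null atoms. Take expectations, sum over $t<T$, and use $B\ge0$:

$$\sum_{t<T}\mathbb E_P\operatorname{Var}_P(V'_{t+1}-V_{t+1}|\mathcal F_t)\le\mathbb E_PB(V_T,V'_T)+4\sum_{t<T}\mathbb E_P\,\mathrm{KL}(p_t\|p'_t).$$

Pinsker's inequality, followed by data processing for a Bernoulli variable with mean $Y$, gives

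$$B(V_T,V_T')\le\tfrac32\,\mathrm{kl}(V_T,V'_T)\le\tfrac32\,\mathrm{KL}\big(P(\cdot|\mathcal F_T)\,\|\,P'(\cdot|\mathcal F_T)\big).$$

By the chain rule, the sum is at most $4\,\mathrm{KL}(P\|P')$. Let $T\to\infty$. ∎

### B. Proof of Lemma III.6

Fix $x$. Write $p=\pi^*(\cdot|x)$, $\nu(x)=\operatorname{Var}_pQ^*(x,\cdot)$ and $f=(Q^*(x,\cdot)-\mathbb E_pQ^*(x,\cdot))/\tau$. Then $|f|\le1/2$, and (2) gives $p/\rho=e^f\,\mathbb E_pe^{-f}$. By (1),

$$\mathbb E_p(p/\rho)^2=\mathbb E_pe^{2f}\,\big(\mathbb E_pe^{-f}\big)^2\le\exp\Big(\frac{9\nu(x)}{2\tau^2}\Big)\le\exp\Big(\frac{2\nu(x)}n\Big).$$

Let $S_i$ be the sum of $\nu(x)$ over the information sets of agent $i$ visited during play. Applying the last bound at successive nodes gives

$$\mathbb E_{P^*}\Big[(w^*)^2\exp\Big(-\frac2n\sum_iS_i\Big)\Big]\le1.$$

By the Cauchy–Schwarz inequality and convexity,

$$\big(\mathbb E_{P^*}w^*\big)^2\le\mathbb E_{P^*}\exp\Big(\frac2n\sum_iS_i\Big)\le\frac1n\sum_i\mathbb E_{P^*}e^{2S_i}. \tag{10}$$

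We bound the last terms by Khasminskii's classical moment argument. Write $S_i=\sum_m\nu_m$, where $\nu_m=\nu(x_m)$ if agent $i$ makes an $m$-th move and $\nu_m=0$ otherwise. The variable $\nu_m$ is $\mathcal F^i_{2m-1}$-measurable. Orthogonality of martingale increments gives

$$\mathbb E_{P^*}\Big[\sum_{l\ge m}\nu_l\,\Big|\,\mathcal F^i_{2m-1}\Big]\le\operatorname{Var}_{P^*}\big(r_i\,\big|\,\mathcal F^i_{2m-1}\big)\le\frac14 .$$

Now use $S_i^j\le j!\sum_{m_1\le\dots\le m_j}\nu_{m_1}\cdots\nu_{m_j}$, and sum out the indices from last to first by conditioning. This gives $\mathbb E_{P^*}S_i^j\le j!\,4^{-j}$, so $\mathbb E_{P^*}e^{2S_i}\le\sum_{j\ge0}2^{-j}=2$. By (10),

$$\mathbb E_{P_\rho}(w^*)^2=\mathbb E_{P^*}w^*\le\sqrt2. \qquad ∎$$

### C. Proof of Lemma III.8

Consider the finite tree formed by the extended records of agent $i$, stopped at the leaf $z$. It has *decision nodes* $x$, and *observation nodes* consisting of the root and the pairs $(x,a)$.

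At a node, let $v$ and $v'$ be the soft values under $\pi^*$ and $\pi$, and let $V,V'$ be the values at its children. Let $p,p'$ be the conditional laws of the child under $P^*$ and $P_\pi$. At an observation node, $v=\mathbb E_pV$ and $v'=\mathbb E_{p'}V'$. We use these equations to define the values at the root.

Put $\phi(u)=1+2u(1-u)$ and

$$\widetilde B(v,v')=(v'-v)^2\Big(1+\frac1{\phi(v')}\Big).$$

Write $X=V'-V$, $\delta=v'-v$ and $\Delta=V'-v'$. Let $\phi$ and $\phi'$ denote the value and derivative at $v'$, and put $c=\delta/\phi\in[-1,1]$. We have

$$\frac{X^2}{\phi(V')}\ge2cX-c^2\phi(V'),\qquad \phi(V')=\phi+\phi'\Delta-2\Delta^2 .$$

Also $X^2=\delta^2+2c\phi(X-\delta)+(X-\delta)^2$. The increment $I:=\mathbb E_p\widetilde B(V,V')-\widetilde B(v,v')$ therefore satisfies

$$I\ge\operatorname{Var}_pX+2c(1+\phi)(\mathbb E_pX-\delta)-c^2\phi'\,\mathbb E_p\Delta+2c^2\,\mathbb E_p\Delta^2. \tag{11}$$

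*Observation nodes.* Here $\mathbb E_pX-\delta=\mathbb E_p\Delta$. Put

$$g=-c(2+2\phi-c\phi')\Delta,$$

which has mean zero under $p'$. With $u=|1-2v'|$ we have $2+2\phi+|\phi'|=5+2u-u^2\le6$. Hence $|g|\le6|c\Delta|\le6$.

Using $\log(1+t)\ge t-t^2$ for $t\ge-1/2$, and then arguing as in (9), inequality (11) gives

$$I\ge-\mathbb E_p\Big[g-\frac{g^2}{18}\Big]\ge-18\,\mathbb E_p\log\Big(1+\frac g{18}\Big)\ge-18\,\mathrm{KL}(p\|p').$$

*Decision nodes.* Here $p=\rho e^{(V-v)/\tau}$, so

$$\delta=\tau\log\mathbb E_pe^{X/\tau},\qquad v=-\tau\log\mathbb E_pe^{-V/\tau}.$$

Inequality (1), together with $\operatorname{Var}_pV\le2\operatorname{Var}_pX+2\,\mathbb E_p\Delta^2$, gives

$$0\le\delta-\mathbb E_pX\le\frac3{4\tau}\operatorname{Var}_pX,\qquad 0\le\mathbb E_pV-v\le\frac3{2\tau}\big(\operatorname{Var}_pX+\mathbb E_p\Delta^2\big).$$

Since $\mathbb E_p\Delta=(\mathbb E_pV-v)-(\delta-\mathbb E_pX)$, the last upper bound also holds for $|\mathbb E_p\Delta|$. Substitute in (11), using $|2c(1+\phi)|\le4$, $|\phi'|\le2$ and $\tau\ge12$:

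$$I\ge\Big(1-\frac6\tau\Big)\operatorname{Var}_pX+\Big(2-\frac3\tau\Big)c^2\,\mathbb E_p\Delta^2\ge\frac12\operatorname{Var}_pX .$$

*Summation.* Weight $I$ by the $P^*$-probability of its node and sum over all internal nodes. The sum telescopes and is at most zero, because $\widetilde B$ vanishes at the leaves and is nonnegative at the root. By the chain rule, the weighted relative entropies at observation nodes sum to at most $\mathcal D(\pi)$. Therefore

$$\tfrac12\|\widetilde Q^\pi-\widetilde Q^{\pi^*}\|_i^2\le18\,\mathcal D(\pi). \qquad ∎$$
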